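# Learning to Cache in Networks Where Each Cache Sees Only Its Own Hits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a network of caches under the partial-feedback regime. A request goes to the first cache on its user's (possibly random) preference list that holds the file, and no other cache observes it. The caches share a random seed but exchange no messages, and the requests are fixed in advance by an adversary. For libraries at least as large as the total capacity, we determine exactly which networks admit sublinear regret against the best joint placement. The answer is a condition on pairs of users. If it fails, the regret is linear. If it holds, regret $\tilde O(T^{2/3})$ is achievable, and this exponent cannot be improved in general. In particular, two edge caches with a common parent cannot learn under nearest-first routing, whereas every network can learn once the lists are shuffled with any fixed positive probability. When all lists follow one ranking of the caches, we classify the networks completely: for worst-case capacities and large enough libraries, the minimax regret is $\tilde\Theta(\sqrt T)$, $\tilde\Theta(T^{2/3})$ or $\Theta(T)$. The guarantees concern regret only, not running time.**

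***Index Terms*—Online learning, Cache networks, Partial feedback, Decentralized caching policies**

## I. Introduction

Content is usually delivered by many caches with overlapping users. The value of a file to one cache then depends on what its neighbors store, and a good placement is a joint decision.

Online learning offers caching guarantees without a statistical model of the requests. The network policies of [4], [15], [16] rely on a controller that observes every request. The distributed policies of [12], [13] obtain a $1-1/e$ fraction of the optimum by exchanging control messages. A different line of work concerns the partial-feedback regime, where a cache observes only requests for files that it holds. Bura et al. [7] studied a single such cache under stochastic requests, and Liu and Zhang [14] studied it under arbitrary requests. Liu and Zhang motivate the regime by DNS redirection and by networks whose caches cannot see one another's hits, but they analyze only one cache.

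The closest decentralized model is the adversarial multi-player bandit. When collisions are announced, regret $\tilde O(T^{2/3})$ is achievable for any number of players [1], and $\tilde O(\sqrt T)$ for two players [6]. Without announcements, [6] obtains regret $\tilde O(T^{1-1/(2m)})$ for $m$ players. In these works all players face the same arms and the same rewards. Caches, in contrast, serve different users and are never told about duplicates. One cache may influence another without being influenced in return, and an adversary can silence the users that connect them for as long as it likes. This leads to the following question: *which cache networks can learn their best joint placement from local hits alone, and how fast?*

### A. Contributions

We assume oblivious requests, a shared seed, a known network and, as in [14], free cache updates.

- We give a necessary and sufficient condition for sublinear regret, for all networks and all random preference lists, when the library is at least as large as the total capacity (Theorem 1). The benchmark is the exact optimum. To our knowledge, no such characterization was known.
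- Under this condition we give a policy with regret $\tilde O(T^{2/3})$ and polynomial dependence on the other parameters. It makes no assumption on when each user is active. The exponent is optimal already for two caches (Theorem 2).
- We obtain regret $\tilde O(\sqrt T)$ for any number of caches that serve the same users, provided that one fixed cache is always tried first (Theorem 3). This completes a trichotomy for commonly ranked caches with worst-case capacities (Corollary 2).

Several ingredients have known origins. Signalling through interference comes from multi-player bandits [1], [5], averaging of estimates from distributed dual averaging [9], and lazy resampling from [10]. Theorem 2 uses the costly-observation argument of partial monitoring [3].

## II. System Model

There are $N$ files, $m$ caches and $n$ users (or user groups). Cache $j$ has capacity $C_j\ge1$. We write $C(A)=\sum_{j\in A}C_j$ and $K=C([m])$. A *placement* $y$ gives each cache $j$ a set of at most $C_j$ files. The set $\mathcal Y$ of placements has size at most $(N+1)^K$.

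User $u$ can reach a nonempty set $A_u$ of caches and has a distribution $\mu_u$ over orderings of $A_u$. In each slot $t\le T$, the caches choose their contents, and then at most one request $e_t=(u,f)$ arrives. An ordering is drawn independently from $\mu_u$. The first cache in it that holds $f$ serves the request and observes $(u,f)$. No other cache observes anything.

The request sequence is fixed in advance. The caches know $T$ and the network. The choice of a cache depends only on its own past observations and on a shared random seed.

Let $h_{(u,f)}(y)=1$ if some cache of $A_u$ holds $f$ in $y$, and $0$ otherwise. Summing over slots that contain a request,

$$\text{Regret}(T)=\max_{y\in\mathcal Y}\sum_t h_{e_t}(y)-\mathbf E\Big[\sum_t h_{e_t}(y(t))\Big]. \tag{1}$$

The minimax regret $\mathcal R(T)$ is the infimum over policies of the maximum of (1) over request sequences.

Write $j\to_u k$ if $j$ precedes $k$ with positive probability under $\mu_u$. Let $\alpha$ be the smallest such positive probability, with $\alpha=1$ if there is none. A cache $j\in A_u$ is a *leader* of $u$ if every cache of $A_u$ can be reached from $j$ along $\to_u$.

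The set $H_u$ of leaders is nonempty, since it contains the first cache of any possible ordering. If $k\to_u j$ and $j$ is a leader, then so is $k$. Hence leaders precede all other caches in every possible ordering.

**Leader condition.** *For all users $u,v$, if $A_u\cap A_v\neq\emptyset$, then $H_u\cap A_v\ne\emptyset$.*

For deterministic lists, this says that whenever two lists share a cache, each contains the first cache of the other.

## III. Overview of the Caching Policies

### A. Preliminary: exponential weights and masking

We use exponential weights with importance-weighted estimates [2]. For a learning rate $\eta$ and a vector $z$ indexed by request types, let

$$\Phi(z)=\frac1\eta\log\sum_{y\in\mathcal Y}e^{\eta\langle z,h(y)\rangle},\qquad Q_z(y)\propto e^{\eta\langle z,h(y)\rangle},\qquad p_e(z)=\mathbf E_{y\sim Q_z}h_e(y).$$

The function $\Phi$ is convex and nondecreasing. It satisfies $\Phi(z)\ge\max_y\langle z,h(y)\rangle$ and $\Phi(0)\le K\log(N+1)/\eta$. For $0\le\eta w\le1$,

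$$\Phi(z+w\mathbf 1_e)-\Phi(z)=\frac1\eta\log\big(1+p_e(z)(e^{\eta w}-1)\big)\le p_e(z)\,w\,(1+\eta w). \tag{2}$$

As $y$ varies, $\langle z-z',h(y)\rangle$ stays in an interval of length $\|z-z'\|_1$. Therefore

$$\big|\log\big(Q_z(y)/Q_{z'}(y)\big)\big|\le\eta\|z-z'\|_1. \tag{3}$$

Correlated sampling [11] draws from all distributions on a finite set at once, so that any two draws differ with probability at most twice their total variation distance. The seed thus provides, independently for each slot, placements $y(t,z)\sim Q_z$ with

$$\Pr\{y(t,z)\ne y(t,z')\}\le2\eta\|z-z'\|_1. \tag{4}$$

**Masking code.** If $j\to_u k$, then $j$ can divert hits from $k$ by holding the same file. We turn this into a code for a sequence of $B$-bit messages.

The seed contains an independent fair sign $\sigma(t,s,x)$ for every slot $t$, message number $s$ and word $x$. While sending $x$ as message $s$, the sender duplicates the receiver's file in designated slots exactly when $\sigma(t,s,x)=-1$. The receiver's hits in these slots are its *listening hits*.

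While waiting for message $s$, the receiver looks at its last $\ell$ listening hits since it began to wait. It accepts $x$ as soon as the signs $\sigma(t,s,x)$ at these hits average at least $\alpha/4$, and then waits for message $s+1$. This test does not refer to the request rate, which the adversary controls.

### B. Gossip through masking

Assume the leader condition. The policy reserves a small fraction of slots for two kinds of *tasks*, each carried out with a random file $f$. All caches not involved in the task are empty.

- **Probe $(u,k)$**, for each $k\in A_u$. Cache $k$ holds $f$. A request $(u,f)$ is a *probe hit of $u$ at $k$*.
- **Channel $(u,j,k)$**, where $j\to_u k$. Cache $k$ holds $f$, and $j$ uses the masking code. A request $(u,f)$ served by $k$ is a listening hit. Different channels use independent signs.

A channel copies a register from $j$ to $k$. The sender takes a snapshot of the register and sends it until it has had $16\ell$ probe hits of $u$. It then takes the next snapshot.

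A *$u$-link* from a leader of $u$ to a cache of $A_u$ is a chain of at most $m-1$ channels along $\to_u$. Each link has its own channels. A link from a cache to itself copies the register with a delay of one slot.

Each user $u$ has an *owner* $o_u\in H_u$, who keeps a vector $z_u$. Every cache of $A_u$ receives a copy of $z_u$ through a $u$-link.

Each pair of distinct users with $A_u\cap A_v\neq\emptyset$ has one further vector, a *token*, which travels back and forth between their owners. From $o_u$ it takes a $u$-link to a cache of $H_v\cap A_u$, and then a $v$-link to $o_v$. The return trip is symmetric. This is where the leader condition is used. A token carries a trip counter so that its arrival can be recognized, and it starts its first trip at time 1.

Let $R\le n^2$ be the number of user vectors and tokens. All of them start at zero. There are at most $mn+2n^2$ links, so the number of tasks is $D\le4m^2n^2$. Let $1/q$ be an integer with $DN\le 1/q\le2DNT$, and put $\gamma=qDN$.

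**Algorithm 1: Gossip through masking (slot $t$)**

1. The seed selects each pair (task, file) with probability $q$, and no pair with probability $1-\gamma$. A selected task is carried out.
2. If no task is selected, cache $k$ holds its part of $y(t,\zeta_k)$. Here $\zeta_k$ is its copy of $z_v$, and $v$ is the user of its latest probe hit (initially any user that reaches $k$). We say that $k$ *follows* $v$.
3. After the slot, the receivers decode. If $o_u$ had a probe hit $(u,f)$, it adds $R/q$ to coordinate $(u,f)$ of $z_u$.
4. For each token of a pair $\{u,v\}$ that has reached $o_u$, the owner replaces both $z_u$ and the token by their average, and sends the token back.

Averages are rounded down to multiples of $1/(2RnNT)$. There are at most $RT$ averagings, so the rounding errors have total $\ell_1$-norm at most 1. With $\Lambda=\log(2mnNT)$, every register fits in $B=O(nN\Lambda)$ bits. For a large absolute constant $c_0$, set

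$$\ell=\lceil c_0(B+\Lambda)/\alpha^2\rceil,\qquad L_0=8\ell/q,\qquad L=8mL_0 .$$

The factor $R$ in step 3 makes each owner overreact to its own data. Convexity will show that this compensates for any amount of data that it has not yet heard about.

### C. Lazy broadcast

A *cluster* is a network in which all users reach all caches and one fixed cache, the *head*, is always first. The other caches are *followers*. Assume $K<N$, since otherwise the whole library fits.

We ignore user identities and let $\mathcal Y$ consist of the $K$-subsets of the library. Equations (2) and (3) still hold. The storage positions $1,\dots,K$ are divided among the caches, and position 1 belongs to the head.

For each slot, the seed independently supplies:

- a type, which is *estimation*, *signalling* or *correction*, with probabilities $\frac14,\frac14,\frac12$;
- a uniform position $i_t\in[K]$;
- for every integer vector $\bar z$, a tuple $Y(t,\bar z)$ that lists, in uniformly random order, a set drawn from $(1-\gamma)Q_{\bar z}+\gamma\,\mathrm{Uniform}$.

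File $f$ appears in $Y(t,\bar z)$ with probability $\tilde p_f(\bar z)=(1-\gamma)p_f(\bar z)+\gamma K/N$.

A *plan* is a pair $(\bar z,S)$ of an integer vector, its *base*, and a set $S\in\mathcal Y$. A cache executes a plan by filling its positions from $S$, in increasing order, in correction slots, and from $Y(t,\bar z)$ in the other slots.

Each follower executes the last plan that it decoded, using the masking code with $\alpha=1$. Its listening hits are its hits at position $i_t$ in signalling slots, so listening costs nothing.

The head keeps an estimate $X$, a current plan $(\bar z,S)$, and the distribution $V=2Q_X-Q_{\bar z}$. Initially $X=\bar z=0$, and $S\sim V$ is drawn from the seed. This is plan 0.

**Algorithm 2: Lazy broadcast (the head, slot $t$)**

1. Execute the current plan, except in a signalling slot while sending some plan $s+1$. In that case hold only the file $Y(t,\bar z_s)_{i_t}$ if the code sign is $-1$, and nothing otherwise, where $\bar z_s$ is the base of plan $s$. Stop sending after $\ell'$ hits in such slots.
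2. In an estimation slot, if $f=Y(t,\bar z)_1$ is requested, add $w=4K/\tilde p_f(\bar z)$ to $X_f$. Then:
   - if $\eta\|X-\bar z\|_1>1/4$, set $\bar z=\lfloor X\rfloor$ and redraw $S$ from the new $V$;
   - otherwise, with probability $\delta=6\eta w$, redraw $S$ from $V_{\rm old}+(V_{\rm new}-V_{\rm old})/\delta$.
3. If not sending, and $S$ has been redrawn since the last transmission began, start sending the current plan.

For this algorithm we take $\gamma\in[1/T,1/2]$ and

$$\ell=\lceil c_0N\log(NT)\rceil,\qquad \ell'=8K^2\ell,\qquad M=\lceil32N\ell'/\gamma\rceil,\qquad \eta=1/(24M).$$

## IV. Performance Guarantees

**Theorem 1.** *(a) If the leader condition holds, then Algorithm 1, suitably tuned, gives*

$$\mathcal R(T)=O\Big(N\big(Km^4n^{10}\alpha^{-4}\big)^{1/3}\,T^{2/3}\log(2mnNT)\Big).$$

*(b) If the leader condition fails and $N\ge K$, then $\mathcal R(T)\ge T/(K(K+1))$.*

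The next theorem shows that the exponent in (a) cannot be improved in general. It applies, for example, to two caches of equal capacity and the lists $(1,2)$ and $(1)$.

**Theorem 2.** *Suppose that two users $u,v$ always try the same cache first, that $C(A_u\setminus A_v)\ge C(A_u\cap A_v)$, and that $N\ge2K$. Then $\mathcal R(T)\ge T^{2/3}/(64K)$.*

**Theorem 3.** *For a disjoint union of clusters, Algorithm 2 gives $\mathcal R(T)=O\big(NK^{3/2}\sqrt T\log(NT)\big)$. For every network with $N\ge2K$, we have $\mathcal R(T)=\Omega(\sqrt T)$.*

**Corollary 1.** *If, for every user $u$, each cache of $A_u$ comes first with positive probability, then $\mathcal R(T)=\tilde O(T^{2/3})$ whatever the sets $A_u$ are.*

Indeed, $H_u=A_u$ in this case. In contrast, the deterministic lists $(1,3)$ and $(2,3)$, which describe two edge caches with a common parent, violate the leader condition.

**Corollary 2.** *Suppose that every user orders its caches by one common ranking, and that $N\ge2K$. As $T\to\infty$ with the other parameters fixed, exactly one of the following holds.*

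1. *Any two sets $A_u,A_v$ are equal or disjoint. Then $\mathcal R(T)=\tilde\Theta(\sqrt T)$ for all capacities.*
2. *Intersecting sets always have the same first cache, and some two intersecting sets are unequal. Then $\mathcal R(T)=\tilde O(T^{2/3})$ for all capacities, and $\mathcal R(T)=\Omega(T^{2/3})$ for some capacities.*
3. *Some two intersecting sets have different first caches. Then $\mathcal R(T)=\Theta(T)$ for all capacities.*

**Proof.** Under a common ranking, two sets contain each other's first cache exactly when their first caches coincide. So the leader condition holds in cases 1 and 2 and fails in case 3. Case 1 is a union of clusters. In case 2, name the two users so that $A_u\setminus A_v$ is nonempty. Give one cache in this set capacity $m$ and all other caches capacity 1. Now apply Theorems 1–3. ∎

## V. Analysis

We first analyze the links, then the learning part of Algorithm 1, and then the disagreement between caches. The lower bounds and Algorithm 2 follow. Values at time $t$ are taken at the start of slot $t$. *Boundary $t$* refers to the updates just before that slot.

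### A. The links

**Lemma 1.** *Suppose that the following hold in each slot, given the past.*

- *The occurrence of a listening hit is independent of the signs of all pairs $(s,x)$ not currently being sent.*
- *If the receiver is waiting for the message being sent, a listening hit is at most $1-\alpha$ times as likely under sign $-1$ as under sign $+1$.*

*Then, except with probability $2^{B+1}T^2e^{-\ell\alpha^2/32}$, the receiver never accepts $x$ as message $s$ unless the sender has begun to send it. Moreover, it accepts each awaited message within $\ell$ listening hits during which that message is sent.*

**Lemma 2.** *In Algorithm 1, the following hold with probability at least $1-1/T$.*

*(a) For every $k\in A_u$, a run of at most $L_0$ consecutive requests of $u$ contains fewer than $16\ell$ probe hits at $k$. A run of exactly $L_0$ such requests contains at least $4\ell$.*

*(b) At every time $t$, the output of a $u$-link equals its input at some time $s\le t$ such that $[s,t)$ contains fewer than $L$ requests of $u$. The time $s$ is nondecreasing in $t$.*

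Both proofs are in the Appendix. Lemma 2 bounds delays in requests of one user. Measured in slots, the delays can be arbitrarily long.

### B. Proof of Theorem 1(a)

The first lemma holds however late the tokens arrive. Let $u_t$ be the user of $e_t$, and let OPT be the maximum in (1).

**Lemma 3.** *If $\eta R/q\le1$, then*

$$\mathbf E\sum_t p_{e_t}(z_{u_t}(t))\ge \mathrm{OPT}-\frac{K\log(N+1)}\eta-\frac{\eta RT}q-1.$$

**Proof.** Let $\Psi$ be the mean of $\Phi$ over the $R$ vectors, including tokens in transit. Averaging does not increase $\Psi$, by convexity. Rounding down does not increase it, by monotonicity.

Given the past, request $e_t$ is a probe hit at its owner with probability exactly $q$. By (2), the expected increase of $\Psi$ in slot $t$ is at most

$$q\cdot\frac1R\cdot p_{e_t}(z_{u_t}(t))\,\frac Rq\Big(1+\frac{\eta R}q\Big)\le p_{e_t}(z_{u_t}(t))+\frac{\eta R}q .$$

Averaging preserves the mean of the $R$ vectors. Up to rounding, this mean is therefore an unbiased estimate of the request counts. By convexity, the final value of $\Psi$ is at least $\Phi$ of the mean, so its expectation is at least $\mathrm{OPT}-1$. Summing the increments proves the claim. ∎

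Let $W_r$ be the sum of the $\ell_1$-norms of all changes made to the $R$ vectors at boundary $r$. The next bound is in the spirit of the energy bounds for averaging systems in [8].

**Lemma 4.** $\mathbf E\sum_rW_r\le2R^2T$.

**Proof.** Let $G$ be the sum of the $\ell_1$-distances over all pairs of the $R$ vectors. Exact averaging of two vectors moves them by a total equal to their distance. It reduces that distance to zero. By convexity, it does not increase the sum of their distances to any third vector. So $G$ falls by at least the movement.

Any other change of norm $w$ raises $G$ by at most $(R-1)w$. Since $G$ starts at zero and stays nonnegative, $\sum_rW_r$ is at most $R$ times the total norm of the additions and roundings. That total has expectation at most $RT+1$. ∎

Two owners may disagree badly. The key point is that a cache can follow the wrong owner at many requests only if both users are active, and in that case their token moves.

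**Lemma 5.** *On the event of Lemma 2,*

$$\sum_t\sum_{k\in A_{u_t}}\|z_{u_t}(t)-\zeta_k(t)\|_1\le1800\,m^2n^2\ell L_0\sum_rW_r .$$

**Proof.** Fix users $u,v$, possibly equal, and a cache $k\in A_u\cap A_v$. Call a slot *relevant* if it has a request of $u$ and $k$ follows $v$. Call an interval *short* if it can be cut into at most four intervals, each containing at most $L$ requests of $u$ or at most $L$ requests of $v$.

*Step 1.* We claim that, for every relevant $t$,

$$\|z_u(t)-\zeta_k(t)\|_1\le3\sum_{r\le t:\ [r,t)\text{ short}}W_r. \tag{5}$$

By Lemma 2(b), $\zeta_k(t)=z_v(s)$, where $[s,t)$ has fewer than $L$ requests of $v$. Hence $\|z_v(t)-\zeta_k(t)\|_1\le\sum_{s<r\le t}W_r$, and all these intervals $[r,t)$ are short. This settles the case $u=v$.

For $u\ne v$, let $\tau$ be the latest boundary such that their token reached both ends during boundaries $\tau,\dots,t$. If there is none, let $\tau=1$, when all vectors are zero. Each of $z_u$ and $z_v$ equalled the token at some moment in this period. The triangle inequality gives

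$$\|z_u(t)-z_v(t)\|_1\le2\sum_{\tau\le r\le t}W_r.$$

For $r\ge\tau$, the token arrives at most once during boundaries $r+1,\dots,t$. Thus $[r,t)$ is covered by two trips, that is, by four link traversals. By Lemma 2(b), a traversal of a $u$-link contains at most $L$ requests of $u$, and likewise for $v$. So $[r,t)$ is short, and (5) follows.

*Step 2.* We count how often a given $W_r$ occurs in (5). An interval with at most $L$ requests of $u$ has at most $L$ relevant slots.

Now let $v\ne u$ and take an interval with at most $L=8mL_0$ requests of $v$. By Lemma 2(a), it contains fewer than $128m\ell$ probe hits of $v$ at $k$. These cut it into at most $128m\ell$ stretches. Within a stretch, $k$ stops following $v$ at the first probe hit of $u$ at the latest. This hit comes within $L_0$ requests of $u$. So the interval has at most $128m\ell L_0$ relevant slots.

Hence $W_r$ occurs in (5) for at most $1+512m\ell L_0\le600m\ell L_0$ relevant slots. Summing over the at most $mn^2$ triples $(u,v,k)$ proves the lemma. ∎

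We can now prove Theorem 1(a). Suppose that no task is selected in slot $t$ and that $y(t,\zeta_k)=y(t,z_{u_t})$ for all $k\in A_{u_t}$. Then the request is served exactly when $y(t,z_{u_t})$ serves it. By (4), the hit probability given the past is at least

$$p_{e_t}(z_{u_t}(t))-\gamma-\min\Big\{1,\ 2\eta\sum_{k\in A_{u_t}}\|z_{u_t}(t)-\zeta_k(t)\|_1\Big\}.$$

The failure event of Lemma 2 costs at most 1 in expectation. Combining Lemmas 3–5 with $R\le n^2$ and $L_0=8\ell/q$ gives, for an absolute constant $c_1\ge1$,

$$\text{Regret}(T)\le\frac{K\log(N+1)}\eta+c_1m^2n^6\ell^2\,\frac{\eta T}q+qDNT+2 .$$

The product of the first three terms does not depend on $\eta$ or $q$. Let $\rho$ be its cube root. Since $\ell=O(nN\Lambda/\alpha^2)$,

$$\rho^3=O\big(Km^4n^{10}N^3\alpha^{-4}\Lambda^3T^2\big).$$

If $\rho>T/2$, the theorem is trivial. Otherwise take $\eta=K\log(N+1)/\rho$ and $1/q=\lceil DNT/\rho\rceil$, which lies in the permitted range. Each of the three terms is then at most $2\rho\le T$. The bound on the second term also gives $\eta R/q\le1$, as Lemma 3 requires. ∎

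### C. The lower bounds

We use random request sequences. A lower bound on the expected regret then holds for some fixed sequence.

**Proof of Theorem 1(b).** Let $A_u\cap A_v\ne\emptyset$ and $H_u\cap A_v=\emptyset$. Take disjoint sets of files $F$ and $F'$ of sizes $C(A_u)$ and $C(A_v\setminus A_u)$, and draw $f^*\in F$ uniformly. The requests are independent and uniform over the types

$$(u,f)\ \text{ for } f\in F,\qquad (v,f)\ \text{ for } f\in F'\cup\{f^*\}.$$

There are at most $K+1$ types. One placement serves them all: fill $A_u$ with $F$, putting $f^*$ in $A_u\cap A_v$, and fill $A_v\setminus A_u$ with $F'$.

Conversely, any placement that serves all types has this form, because $F$ uses all the space in $A_u$ and $F'$ then uses all the space in $A_v\setminus A_u$. In particular, the leaders of $u$ must hold some file of $F$ and must not hold $f^*$.

These leaders see only requests of $u$, and they precede all its other caches. By induction over the slots, their observations and contents are independent of $f^*$. So in every slot, with probability at least $1/K$, some type is unserved. That type is requested with probability at least $1/(K+1)$. ∎

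**Proof of Theorem 2.** Call the common first cache "cache 1". Put

$$a=C(A_u\cap A_v),\qquad b=C(A_u\setminus A_v)\ge a,\qquad c=C(A_v\setminus A_u).$$

Take disjoint sets of files $F,F_u,F_v$ of sizes $a$, $b$ and $a+c$. Let $\varepsilon=T^{-1/3}$ and $\theta\in\{+\varepsilon,-\varepsilon\}$. The request types have the following weights.

| File in | Weight for $u$ | Weight for $v$ |
|---|---|---|
| $F$ | $4$ | $1$ |
| $F_u$ | $2+\theta$ | $0$ |
| $F_v$ | $0$ | $3$ |

In each slot, independently, a type is requested with probability equal to its weight divided by $Z=16K$. The weights sum to at most $8K$, so a slot is empty with probability at least $1/2$.

We give each unit of storage a price, and each file of $F$ a bonus. All other prices and bonuses are zero.

| $\theta$ | Price in $A_u\cap A_v$ | Price in $A_u\setminus A_v$ | Price in $A_v\setminus A_u$ | Bonus |
|---|---|---|---|---|
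| $+\varepsilon$ | $3+\varepsilon$ | $2+\varepsilon$ | $3$ | $2-\varepsilon$ |
| $-\varepsilon$ | $3$ | $2-\varepsilon$ | $3$ | $2+\varepsilon$ |

The weight served for any file is at most its bonus plus the prices of the units that hold it. So the sum of all prices and bonuses bounds the weight served by any placement. This bound is attained in both cases:

- For $\theta=+\varepsilon$, store $F$ in $A_u\cap A_v$, store $F_u$ in $A_u\setminus A_v$, and fill $A_v\setminus A_u$ from $F_v$.
- For $\theta=-\varepsilon$, store $F_v$ in $A_v$, and store $F$ and $b-a$ files of $F_u$ in $A_u\setminus A_v$.

The slack in these inequalities shows that a placement falls short of the optimal weight

- by at least $1$, if cache 1 holds a file of $F_u$;
- by at least $\varepsilon$, if $\theta=+\varepsilon$ and cache 1 holds no file of $F$;
- by at least $\varepsilon$, if $\theta=-\varepsilon$ and cache 1 holds a file of $F$.

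No other cache affects what cache 1 observes. The law of its observation depends on $\theta$ only when it holds $g\ge1$ files of $F_u$. In that case, the Kullback–Leibler divergence from the $+$ law to the $-$ law is at most the $\chi^2$-divergence, which is at most

$$g\,\frac{(2\varepsilon/Z)^2}{(2-\varepsilon)/Z}+\frac{(2\varepsilon g/Z)^2}{1/2}\le\varepsilon^2 .$$

Let $\nu$ be the expected number of such slots under $\theta=+\varepsilon$. If $\nu>T^{2/3}/2$, the regret is at least $T^{2/3}/(2Z)$.

Otherwise, the chain rule and Pinsker's inequality bound the total variation distance between the two laws of cache 1's view, including the seed, by $1/2$. In every slot, the probabilities of the last two events in the list then sum to at least $1/2$. One of the two instances therefore has regret at least $\varepsilon T/(4Z)=T^{2/3}/(64K)$. ∎

**Proof of the lower bound in Theorem 3.** Let one user $u$ request independent uniform files from a set of size $2C(A_u)$. Every policy has at most $T/2$ hits in expectation. Split the set into two fixed halves. The more requested half fits in $A_u$ and receives $T/2+\Omega(\sqrt T)$ requests in expectation. ∎

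### D. Proof of the upper bound in Theorem 3

It suffices to treat one cluster, since regrets add and $K^{3/2}$ is superadditive. Let $f_t$ be the requested file. The head is unaffected by the followers. The trajectory of $X$ and $\bar z$ depends only on the slot types and the tuples, and not on $S$. Each request adds to $X$ an amount with conditional mean 1 and size at most $4N/\gamma\le M/(8\ell')$. In particular, $\delta<1$.

*Step 1: the head's plan has small regret.* At the start of each slot, $\eta\|X-\bar z\|_1\le1/4$. By (3),

$$p_f(X)\le e^{1/4}p_f(\bar z)\le2e^{1/4}\tilde p_f(\bar z).$$

So (2) bounds the expected increase of $\Phi(X)$ in slot $t$ by $p_{f_t}(X(t))+11K\eta$. Since $X$ is unbiased,

$$\mathbf E\sum_tp_{f_t}(X(t))\ge\mathrm{OPT}-\frac{K\log N}\eta-11K\eta T. \tag{6}$$

By (3) again, $0.55\le V/Q_{\bar z}\le1.57$. An update that keeps the base changes $V/Q_{\bar z}$ by at most $2e^{1/4}\eta w\le\delta/2$. Hence every redraw uses a probability distribution that is bounded by $3Q_{\bar z}$.

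By induction, $S(t)\sim V(t)$ given the trajectory of $X$. Since $Q_X=\frac12Q_{\bar z}+\frac12V$,

$$\mathbf E\,p_{f_t}(X(t))=\mathbf E\,g_t,\qquad\text{where } g_t=\tfrac12p_{f_t}(\bar z(t))+\tfrac12\mathbf 1\{f_t\in S(t)\}. \tag{7}$$

If all caches execute the head's plan, the hit probability is at least $g_t-\gamma$.

Because $\eta N\le1/8$, each change of base requires $\|X\|_1$ to grow by at least $1/(8\eta)$. So the expected number of redraws, and hence of transmissions, is at most $8\eta T+6\eta T=14\eta T$.

*Step 2: transmissions succeed.* We claim that, with probability at least $1-1/T$,

(i) every follower decodes every plan correctly, and does so by the time the head stops sending it;

(ii) every transmission contains at most $M$ requests;

(iii) any run of at most $2M$ consecutive requests adds at most $6M$ to $\|X\|_1$.

While plan $s+1$ is being sent, a request for $f$ is a hit counted by the head with probability exactly $\tilde p_f(\bar z_s)/(8K)$. This is at least $\gamma/(8N)$. Thus $M$ requests give at least $4\ell'$ such hits in expectation, and a Chernoff bound gives (ii). Claim (iii) is a Chernoff bound for increments of mean 1 and size at most $M/(8\ell')$. Each bound fails with probability at most $e^{-\ell'}$ per transmission or run.

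For (i), argue up to the first failure, so that all followers hold plan $s$ or $s+1$. Consider a follower that still holds plan $s$. A request for $f$ is a listening hit for it if the following independent events occur:

- The slot is a signalling slot and the sign is $+1$. This has probability $1/8$.
- Position $i_t$ belongs to this follower and holds $f$ in $Y(t,\bar z_s)$. This has probability at least $\tilde p_f(\bar z_s)/K^2$.
- If $\bar z_{s+1}\ne\bar z_s$, then $f$ is at no follower's position in $Y(t,\bar z_{s+1})$. This has probability at least $1/K$.

A listening hit is therefore at least $1/K^2$ times as likely as a counted hit. Among the first $\ell'=8K^2\ell$ hits of either kind, each is a listening hit with conditional probability at least $1/(2K^2)$. Except with probability $e^{-\ell}$, the follower thus decodes or obtains $\ell$ listening hits before the head stops.

Under sign $-1$, the head takes the request, so Lemma 1 applies with $\alpha=1$. A plan has $B=O(N\log(NT))$ bits. A union bound proves the claim when $c_0$ is large.

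*Step 3: transmissions are cheap.* Call a slot *busy* if the head is sending. Under (i), all caches execute the head's plan in every other slot. By (6) and (7), it remains to bound $\mathbf E\sum_{t\text{ busy}}g_t$.

The signs used by the head are independent and fair whatever plan it sends. So, given the trajectory of $X$ and the redraw times, the busy slots are independent of the values drawn for $S$. Under this conditioning, $S(t)$ has the law used at its latest redraw. That law is at most $3Q_{\bar z(t)}$, because every change of base forces a redraw. Hence

$$\mathbf E\sum_{t\text{ busy}}g_t\le2\,\mathbf E\sum_{t\text{ busy}}p_{f_t}(\bar z(t)).$$

Suppose that plan $s+1$ is being sent at time $t$. Either its transmission directly followed that of plan $s$, or the head was idle with plan $s$ in the slot before it began. In both cases, (ii) gives $\bar z_s=\bar z(r)$ for some $r$ such that $[r,t)$ contains at most $2M$ requests. By (iii),

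$$\eta\|\bar z(t)-\bar z_s\|_1\le\tfrac14+6\eta M=\tfrac12 .$$

So $p_{f_t}(\bar z(t))\le4\tilde p_{f_t}(\bar z_s)$ by (3). The right side is $32K$ times the probability of a counted hit. Each transmission has at most $\ell'$ counted hits, and therefore

$$\mathbf E\sum_{t\text{ busy}}g_t\le64K\ell'\cdot14\eta T+2\le2\gamma T+2 .$$

Combining the three steps,

$$\text{Regret}(T)=O\Big(\frac{N^2K^3\log^2(NT)}\gamma+\gamma T\Big).$$

Take $\gamma=NK^{3/2}\log(NT)/\sqrt T$. If this exceeds $1/2$, the claimed bound is trivial. ∎

## VI. Conclusion

We characterized the cache networks that can learn their best joint placement from local hits and a shared seed, against oblivious requests. Every such network admits regret $\tilde O(T^{2/3})$. Under a common ranking, the exponent for worst-case capacities is $1/2$, $2/3$ or $1$.

For random or user-specific lists that satisfy the leader condition, and for particular capacities in case 2 of Corollary 2, our results generally place the exponent only between $1/2$ and $2/3$. In particular, it is open whether uniformly random routing gives $\tilde O(\sqrt T)$ on every network. Our policies enumerate placements and codewords, and optimal placement is NP-hard already offline [17]. Efficient approximate policies and the removal of the shared seed are natural next steps.

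## Appendix

### A. Proof of Lemma 1

Fix a pair $(s,x)$. Until the sender begins to send it, its sign at each listening hit is fair given the past. By Hoeffding's inequality, a given window of $\ell$ such signs averages at least $\alpha/4$ with probability at most $e^{-\ell\alpha^2/32}$. There are at most $2^BT^2$ choices of pair and window.

Now suppose that the awaited pair is being sent. Given the past and a listening hit, its sign has mean at least $\alpha/(2-\alpha)\ge\alpha/2$. By the Azuma–Hoeffding inequality, the first $\ell$ such signs average less than $\alpha/4$ with probability at most $e^{-\ell\alpha^2/32}$. A union bound over at most $T$ messages completes the proof. ∎

### B. Proof of Lemma 2

Each request of $u$ is independently a probe hit at $k$ with probability $q$. Given the past, it is a listening hit on a given channel of $u$ with probability at least $q/2$.

Since $qL_0=8\ell$, Chernoff bounds give (a). They also show that every run of $L_0$ requests of $u$ contains at least $\ell$ listening hits on each channel of $u$. The total failure probability is at most $3DTe^{-\ell}$.

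On a channel $(u,j,k)$, cache $j$ precedes $k$ with probability at least $\alpha$, so Lemma 1 applies. For large $c_0$, all failure probabilities sum to at most $1/T$.

By (a), each completed transmission contains more than $L_0$ requests of $u$, and no transmission contains more than $4L_0$. By induction, each message is decoded correctly before the next one begins. The receiver thus always holds the current snapshot or the previous one, and its copy is at most $8L_0$ requests of $u$ old. Along a link these ages add up to at most $8(m-1)L_0<L$. Snapshots are decoded in order, which proves (b). ∎
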